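# All Colors Shortest Path on trees: a conditionally tight trade-off between time and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The input to the All Colors Shortest Path problem on trees (*ACSP-t*) is a rooted tree whose $n$ vertices carry $k$ colors, and the goal is a shortest walk from the root that sees every color. Akçay, Akcan and Evrendilek ruled out constant factor approximation unless P = NP. The strongest lower bound inherited from Group Steiner Tree has order $\log^2 n/\log\log n$, and it needs a randomized reduction and the Projection Games Conjecture. We give a deterministic reduction with a larger gap, using only unit weights. Suppose that satisfiability of circuits with $N$ inputs and depth $N^{1/3}$ needs deterministic time $2^{\Omega(N)}$, as polynomial-clause CNF-ETH implies. Then for every sufficiently large constant $t$, the best ratio attainable in deterministic time $O(n^t)$ is $\Theta(\log^2 n/\log t)$, with constants independent of $t$. Under the Satisfiability Hypothesis alone, we exclude ratio $O(\log^2 n/\log\log n)$ in deterministic polynomial time.

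**Keywords** Inapproximability · Group Steiner tree · Derandomization · Branching process · Linear programming relaxation

## 1 Introduction

This paper studies how well *ACSP-t* can be approximated in a given amount of time. The problem was introduced by Akçay et al. (2018). It models an agent that starts from a base in a tree-shaped network and has to collect one item of each kind. They proved that no polynomial time algorithm has a constant ratio unless P = NP, and asked for tighter inapproximability bounds.

The Group Steiner Tree literature places the polynomial time threshold, conditionally, between $\log^2 n/\log\log n$ and $\log^2 n$. The lower ratio is attainable in quasi-polynomial time. A stronger lower bound must therefore tell polynomial time from quasi-polynomial time, which the classical reductions for trees do not do. Those reductions are also randomized.

We prove the following results, all for deterministic algorithms.

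1. We reduce satisfiability of shallow circuits with $N$ inputs to unit weight *ACSP-t*, deterministically. For a parameter $w\le N^{1/10}$ and $S=(N/w)\log w$, the instance has size $2^{O(S)}$ and gap $\Omega(S^2/\log w)$ (Theorem 1).
2. If this satisfiability problem needs exponential time, there is a $c>0$ such that, for every constant $t\ge2$, ratio $c\log^2 n/\log t$ is impossible in time $O(n^t)$. In particular, no polynomial time algorithm has ratio $o(\log^2 n)$ (Theorem 2a).
3. Under the Satisfiability Hypothesis, there is a $c>0$ such that, for every small fixed $\delta>0$, ratio $c\log^2 n/(\delta\log\log n)$ is impossible in time $n^{O((\log n)^\delta)}$ (Theorem 2b).
4. Known rounding techniques give ratio $O(\log n\log k/\log t)$ in time $n^{O(t)}$ (Theorem 3). Both lower bounds are therefore tight, including their dependence on $t$ and $\delta$.

Both assumptions are stronger than P $\ne$ NP.

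Section 2 reviews earlier work, and Sect. 3 states the problem and the assumptions. The lower bounds are proved in Sect. 4 and the matching algorithm is given in Sect. 5. Section 6 concludes.

## 2 Related work

Bilge et al. (2015) defined the All Colors Shortest Path problem on graphs. The inapproximability theorem of Akçay et al. (2018) for trees builds on Ihler et al. (1999). Up to constant factors in the ratio, *ACSP-t* is the rooted Group Steiner Tree problem (*GST*) on trees, which asks for a lightest subtree meeting each of $k$ given vertex sets, called groups.

Garg et al. (2000) gave an $O(\log n\log k)$ approximation for *GST* on trees. Hajiaghayi and Yun (2026) obtained this ratio on all graphs, and Belgi and Nutov (2026a) improved it to $O(\log^2k)$. Quasi-polynomial time allows ratio $O(\log^2 k/\log\log k)$ (Chekuri and Pál 2005; Grandoni et al. 2019).

The work closest to ours is that of Halperin and Krauthgamer (2003). They exclude ratio $\log^{2-\epsilon}k$ on trees unless NP has quasi-polynomial Las Vegas algorithms. Grandoni et al. (2019) adjust that reduction to exclude $o(\log^2k/\log\log k)$, assuming the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{N^\epsilon})$. Cygan et al. (2018) study the time needed for smaller ratios. Polynomial and quasi-polynomial time have recently been separated, conditionally, for Directed Steiner Tree and node-weighted *GST* (Hajiaghayi and Yun 2026; Belgi and Nutov 2026b). Those constructions depend on paths that merge, which a tree does not have.

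We borrow several ideas. Groups generated by a branching process, in a tree whose levels have equal cost, come from Halperin et al. (2007) and Halperin and Krauthgamer (2003). The test in Sect. 4.2 was suggested by the integrality gaps of Zosin and Khuller (2002) and Li and Laekhanukit (2022). Section 4.1 combines sum-check (Lund et al. 1992), the protocol of Goldwasser et al. (2015), and a row-combination test as in Rothblum et al. (2013) and Ames et al. (2017). Section 4.4 reuses random seeds in the manner of Impagliazzo et al. (1994), and Sect. 4.5 follows the Set Cover reduction of Lund and Yannakakis (1994). The new ingredients are the gadget with tests at all scales (Lemma 3) and a derandomization with only polynomial overhead (Lemma 5).

## 3 Definitions and complexity assumptions

**Definition 1** An instance of *ACSP-t* is a tree on $n$ vertices with a root $r$, positive edge weights, and a map from the vertices onto $k$ colors. A solution is a walk that starts at $r$ and visits every color. The least length of a solution is $OPT$.

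Throughout, a *subtree* is connected and contains the root. Logarithms are binary, and approximation ratios are required only for large $n$.

**Proposition 1** (Akçay et al. 2018) *If $W$ is the least weight of a subtree containing all colors, then $W\le OPT\le 2W$.*

*Proof* The edges of a walk form a subtree, and a depth-first traversal of a subtree uses each edge at most twice. □

A Boolean circuit with $N$ inputs and fan-in at most two is *shallow* if its depth is at most $N^{1/3}$.

**Hypothesis 1** For some $s_0>0$, satisfiability of shallow circuits cannot be decided in deterministic time $O(2^{s_0N})$.

**Hypothesis 2** (Satisfiability Hypothesis; Stearns and Hunt 1990) For no fixed $\delta>0$ can 3-SAT with $s$ clauses be decided in deterministic time $2^{O(s^{1-\delta})}$.

Polynomial-clause CNF-ETH, used by Belgi and Nutov (2026b), asserts a $2^{\Omega(N)}$ lower bound for CNF formulas with $N^{O(1)}$ clauses of arbitrary width. These formulas have depth $O(\log N)$, so that assumption implies Hypothesis 1. We do not assume exponential hardness of 3-SAT, for which subexponential algorithms have recently been reported (see MIT Hardness Group 2026).

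We use four known constructions, all deterministic.

**(F1)** Binary linear codes of constant rate and constant relative distance can be built in polynomial time (Justesen 1972).

**(F2)** In time $\mathrm{poly}(u/\lambda)$ one can build a *$\lambda$-biased* multiset in $\mathbb F_2^u$ whose size is a power of two. This means that every nontrivial character has average at most $\lambda$ in absolute value on it (Alon et al. 1992).

**(F3)** In time $\mathrm{poly}(qd/\epsilon)$ one can build a subset of $[q]^d$ that meets every product set of density at least $\epsilon$ (Linial et al. 1997).

**(F4)** A *Label Cover* instance is a bipartite graph with a label set at each vertex and, for each edge $e=(u,v)$, a map $f_e$ from labels of $u$ to labels of $v$. Labels $a,b$ satisfy $e$ if $f_e(a)=b$. A circuit of size $s$ can be turned into such an instance in time $s^{O(\log(1/\epsilon))}$. If the circuit is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than an $\epsilon$ fraction (Arora et al. 1998; Raz 1998).

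## 4 Inapproximability of *ACSP-t*

Fix a shallow circuit $\Phi$ with $N$ inputs, where $N$ is large. We first encode an assignment as a proof of length $O(N)$. We then build a tree and a random group. To meet the group often, a light subtree has to commit to an entire proof, although each path reads only a small part of it. Finally we remove the randomness and gain a second logarithmic factor.

### 4.1 A proof system for shallow circuits

Let $\mathrm{dist}$ denote relative Hamming distance, with distance 1 to the empty set.

**Lemma 1** *There is an absolute constant $\gamma\in(0,1)$ for which the following objects can be constructed from $\Phi$:*

- *Powers of four $m=\Theta(N)$ and $M=\Theta(N^{3/4})$, with $m\ge N$. The residue classes of $[m]$ modulo $M$ are called columns.*
- *A sequence of $O(N^{2/3})$ rounds, each consisting of a challenge followed by a reply. These are bit strings of prescribed lengths, totaling $O(N^{3/4}\log N)$.*
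- *For each transcript $\tau$ and column $q$, a set $\mathrm{Acc}(\tau,q)\subseteq\{\pm1\}^q$, computable in time $2^{O(N^{1/3})}$.*

*They have two properties.*

*(i) If $\Phi$ is satisfiable, there are $x\in\{\pm1\}^m$ and a reply strategy such that $x|_q\in\mathrm{Acc}(\tau,q)$ for every resulting $\tau$ and every $q$.*

*(ii) Suppose $\Phi$ is unsatisfiable, and fix $x\in\{\pm1\}^m$. After each partial transcript, at most an $N^{-3}$ fraction of the next challenges can be declared exceptional, so that every transcript $\tau$ without an exceptional challenge has $\mathbb E_q\,\mathrm{dist}(x|_q,\mathrm{Acc}(\tau,q))\ge\gamma$.*

*Proof* Pad the number of variables to a power $N'<16N$ of 16. Unfold $\Phi$ into a complete binary tree of NAND gates of depth $D=O(N^{1/3})$, with literals and constants at the leaves. Let $\mathbb F$ be a field of characteristic two with $3N^3\le|\mathbb F|<6N^3$. For an assignment $X$, let $P_i$ be the multilinear extension of the gate values at depth $i$. Then
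$$P_i(y)=\sum_{z\in\{0,1\}^i}\mathrm{eq}(y,z)\bigl(1-P_{i+1}(z,0)P_{i+1}(z,1)\bigr),$$
where $\mathrm{eq}$ is the multilinear extension of equality.

The protocol starts from the claim $P_0=1$. Sum-check reduces a claim about $P_i(y)$ to a claim about the summand at one point $z$. In each of its steps, the prover sends the partial sum as a polynomial of degree at most three in the next variable. The verifier checks it against the current claim and fixes that variable by a challenge in $\mathbb F$.

The prover then sends the affine polynomial $P_{i+1}(z,\cdot)$. It is checked against the claim, and one more challenge leaves a claim about a single value of $P_{i+1}$. At the end, $P_D(y)$ is a known affine function of $X$. A further sum-check turns the claim about it into a claim $c\tilde X(y')=c'$, where $\tilde X$ is the multilinear extension of $X$.

View $X$ as an $N'^{1/4}\times N'^{3/4}$ matrix over $\mathbb F_2$. Then $\tilde X(y')=u^{\top}Xv$ for known vectors $u,v$. The last challenge is a vector $u'$ over $\mathbb F$ of the same length as $u$. The reply consists of row vectors $b,b'$, meant to be $u^\top X$ and $u'^\top X$. The verifier checks $c\,bv=c'$. If any check has failed, all sets $\mathrm{Acc}(\tau,q)$ are empty.

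Take encoders $E_1,E_2$ from (F1) for the rows and columns. Pad their block lengths to powers of four, $M$ and $m/M$, and let both have relative distance at least $\delta_0$. Extend $E_1$ linearly to $\mathbb F$, which preserves its distance. If all checks pass, put
$$\mathrm{Acc}(\tau,q)=\{E_2(\xi):\ \xi\text{ binary},\ u^\top\xi=E_1(b)_q,\ u'^\top\xi=E_1(b')_q\},$$
with bits written as signs. For (i), encode the rows of a satisfying $X$ by $E_1$, encode the resulting columns by $E_2$, and reply truthfully.

For (ii), decode each $x|_q$ to the message of a nearest $E_2$-codeword. These messages are the columns of a binary matrix $U$. Put $e=\delta_0M/10$. We may assume that all checks pass. It suffices to show that at least $e$ columns of $U$ violate one of the two equations above. Each such column has $\mathrm{dist}(x|_q,\mathrm{Acc}(\tau,q))\ge\delta_0/2$, which gives $\gamma=\delta_0^2/20$.

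Suppose first that some vector $f$ in the row space of $U$ is more than $2e$ positions away from the code $E_1$. Two vectors differing by $f$ cannot both be within $e$ positions of the code. So a uniform vector of the row space is that close with probability at most $1/2$. The $\log|\mathbb F|$ binary components of $u'^\top U$ are independent uniform vectors of the row space. Declare $u'$ exceptional if all of them are that close, which has probability at most $1/|\mathbb F|$. For any other $u'$, the second equation fails in more than $e$ columns.

Otherwise every vector of the row space is within $2e$ positions of the code. Since $6e<\delta_0M$, its error vector is unique and depends linearly on it. A random error vector is nonzero with probability $1/2$ at each position in the union of their supports. This union therefore has size at most $4e$. Outside it, $U$ is the row encoding of a binary matrix $X$.

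This $X$ falsifies $\Phi$. Declare a challenge exceptional if the polynomial just sent differs from the true one for $X$ but agrees with it at the challenge. There are at most three such challenges per round. Without them the claim stays false, so $b\ne u^\top X$. The first equation then fails in at least $\delta_0M-4e\ge e$ columns. □

### 4.2 The gadget

Let $w$ be a power of four with $4\le w\le m^{1/5}$, and write $L=m/w=4^d$. We construct a rooted tree $G_w$ and a random process on it.

*Intervals and queries.* For $0\le i\le d$, split $[m]$ into $n_i=L/4^i$ consecutive intervals of length $w4^i$, said to have *rank* $i$. An interval of positive rank has four *quarters* of the next lower rank. Every interval $I$ is partitioned into *queries* of equal size:

- in rank 0, the singletons;
- in ranks $1,\dots,d-1$, the residue classes modulo $|I|/4$;
- in rank $d$, the columns.

In positive rank, every query meets the four quarters in equally many points.

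*The tree.* There is one level for each interval, in postorder, so an interval comes after its quarters. Just before the last level, that of $[m]$, insert one level for each round of Lemma 1. A vertex at which a level is played has one child for each pair of a *question* and an *answer*.

At a round, these are a challenge and a reply. At an interval of rank $i$, a question is a list of $2^i$ of its queries, called *entries*, with repetition allowed. An answer gives a separate assignment in $\{\pm1\}^q$ for each entry $q$. At the last level these assignments must belong to $\mathrm{Acc}(\tau,q)$, where $\tau$ is the transcript on the path. The children in the last level are the *bottom* vertices.

The root has weight $\omega=1$. A child has its parent's weight divided by the number of questions of the level. For a subtree $R$, let $\omega(R)$ be the sum of its vertex weights. There are fewer than $2L$ levels, and the number of bits describing a path is
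$$O\Bigl(\sum_{i<d}n_i2^i(\log w+i)+N^{3/4}\log N+\sqrt L\,N^{1/4}\Bigr)=O(L\log w).\tag{4.1}$$

*The schedule.* Let $\eta$ be a small absolute constant and a power of $1/2$, to be fixed in Lemma 3. Put $\eta_i=\eta2^{-\min(i,d-i)}$, so that $\sum_{i=1}^d\eta_i\le3\eta$. Mark each interval of rank $i\ge1$ independently with probability $\eta_i$. The maximal marked intervals are *tested*. For each tested $J$, choose uniformly a quarter $I$ and either the first or the second half of the entries of $J$. Both $I$ and this half have $b=2^{i-1}$ entries, which we number $1,\dots,b$. All these choices form the *schedule*.

*The process.* One particle starts at the root, and all its descendants follow the same schedule. At each level every particle makes its own independent draw. Normally it draws a uniform question and sends a child particle to every child vertex with that question. For a tested $J$ with chosen quarter $I$, two levels work differently.

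- At level $I$, the particle draws a uniform question and independent uniform $j_s\in I$ and $z_s\in\{\pm1\}$, for $s\in[b]$. It then does the following separately for every set $E\subseteq[b]$. For $s\in E$ it replaces entry $s$ by the query containing $j_s$. It sends a particle to each child vertex that has the modified question and whose answer in entry $s$ gives $j_s$ the value $z_s$, for all $s\in E$. The new particle and its descendants remember $(j_s,z_s)$ for $s\notin E$.
- At level $J$, the particle draws a uniform question. For $s\notin E$ it replaces entry $s$ of the chosen half by the query containing $j_s$. It sends a particle to each child vertex that has the modified question and whose answer in that entry gives $j_s$ the value $-z_s$, for all $s\notin E$. The memory is then erased.

Call $s$ *early* if $s\in E$, and *late* otherwise. We identify a particle with its history: the schedule, and the draws, sets $E$ and vertices leading to it. Several particles may occupy one vertex. Given the schedule, a vertex is *free* if every test begun on the way to it has ended. Bottom vertices are free, and so are the vertices at which a test begins.

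**Lemma 2** *(i) If $\Phi$ is satisfiable, $G_w$ has a subtree of weight one at every depth such that, in every run, a particle reaches one of its bottom vertices.*

*(ii) Given the schedule, the expected number of particles at a free vertex $v$ is $\omega(v)$.*

*(iii) Fix the schedule and a bottom vertex $v$, and choose a possible particle at $v$ in proportion to its probability. Different tests are then independent, and each $s$ is early with probability $1/2$. If $s$ is early, $j_s$ is uniform in entry $s$ of $I$, and $z_s$ is the value given to it there. If $s$ is late, $j_s$ is uniform in the intersection of $I$ with entry $s$ of $J$, and $-z_s$ is the value given to it there.*

*Proof* For (i), answer each question according to the proof $x$ and the strategy of Lemma 1(i). In a test, follow the set $E=\{s:x_{j_s}=z_s\}$.

For (ii) and (iii), fix the path to $v$. A normal level contributes the reciprocal of its number of questions. In a test, let $I$ and $J$ have $Q_I$ and $Q_J$ queries, and consider one index $s$.

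The early alternative needs $j_s$ to lie in the prescribed query of $I$, $z_s$ to have the prescribed value, and the entry drawn at $J$ to be the prescribed one. This has probability $1/(2Q_IQ_J)$. The late alternative has the same probability, because a query of $J$ contains a $1/Q_J$ fraction of $I$. The two add up to $1/(Q_IQ_J)$. The factors for different entries and tests multiply, which proves both statements. □

### 4.3 Soundness and stacking of the gadget

**Lemma 3** *There are absolute constants $\eta,\epsilon,C>0$ such that the following holds when $\Phi$ is unsatisfiable. Let $R$ be a subtree of $G_w$, with numbers $a_v\in[0,1]$ on its bottom vertices. Let each particle at such a vertex $v$ succeed independently with probability $a_v$. Put $\alpha=\sum_v\omega(v)a_v$, and let $\beta$ be the probability that some particle succeeds. Then*
$$\beta\le(1-\epsilon)\alpha+C\,\omega(R)/L^2 .$$

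*Proof* Suppose the inequality fails, and write $K=\omega(R)$. Lemma 2(ii) gives $\beta\le\alpha$. Hence
$$\beta>(1-\epsilon)\alpha\qquad\text{and}\qquad\rho:=K/(\alpha L^2)<1/C\le1 .$$
We decode a proof that agrees with the answers in rank 0, disagrees with those in rank $d$, and loses almost no agreement in between. Only particles in $R$ are considered.

*Two sums.* A particle above the bottom succeeds if one of its children does. Let $\pi(p)$ be the probability that particle $p$ is created, and let $a_p$ be its success probability once created. Given also its own draw, $p$ succeeds with probability $Y_p=1-\prod_c(1-a_c)$, where $c$ ranges over its children. Thus $\mathbb EY_p=a_p$. Put
$$D_p=\mathbb E\Bigl(\sum_ca_c-Y_p\Bigr)\ge0,\qquad V_p=\mathrm{Var}\,Y_p .$$
The function $\psi(a)=2a+a^2$ satisfies $\psi(a+a'-aa')\le\psi(a)+\psi(a')$ on $[0,1]$. So $\psi(a_p)+V_p=\mathbb E\psi(Y_p)\le\mathbb E\sum_c\psi(a_c)$. Telescoping over the levels gives
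$$\sum_p\pi(p)D_p=\alpha-\beta\le\alpha,\qquad\sum_p\pi(p)V_p\le3\alpha.\tag{4.2}$$

*Two measures.* On bottom particles define the probability measure $\mu(p)=\pi(p)a_p/\alpha$. By Lemma 2(ii), under $\mu$ the schedule has its original law and is independent of the bottom vertex.

Order the children of every particle. If the initial particle succeeds, descend repeatedly to the first successful child, and call the bottom particle reached the *witness*. Let $\nu(p)$ be $1/\alpha$ times the probability that $p$ is the witness. Then $\nu\le\mu$, and $\mu-\nu$ has mass less than $\epsilon$.

The witness descends from $p$ exactly when $p$ is created and succeeds, and no earlier sibling of $p$ or of an ancestor succeeds. Given the creation of $p$, the last event is independent of everything $p$ and its descendants do. Hence there is $\pi'(p)\in[0,\pi(p)]$ such that, for every function $f$ of the draw of $p$,
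$$\int_{\text{descendants of }p}f\,d\nu=\frac{\pi'(p)}{\alpha}\,\mathbb E[Y_pf].\tag{4.3}$$

*The decoded proof.* Let a rank 0 interval $I$ be played at a vertex $u$, and let $j\in I$. Of the two children of $u$ with question $\{j\}$, take one with the larger $\mu$-mass below it, and let $\hat x_j$ be its answer. Each path to the bottom thus defines $\hat x\in\{\pm1\}^m$. For every interval $I$, the vertex at which $I$ is played already determines $\hat x|_I$.

Let $A_I\in[-1,1]$ be the average of $y_j\hat x_j$ over all entries of $I$ on the path and all $j$ in the entry, where $y$ is that entry's assignment. Let $\bar A$ be the average of $A_I$ over rank 0.

*Step 1: agreement in rank 0.* We claim
$$\mathbb E_\mu\bar A\ge1-2(3\eta+\epsilon+\sqrt\rho).\tag{4.4}$$
Consider a rank 0 interval lying in no tested interval, and a particle $p$ that plays it. For question $\{j\}$, its two children succeed with probabilities $a_{j,+}$ and $a_{j,-}$, taken as zero outside $R$. These depend only on the schedule, the vertex and $j$. Also $D_p=\mathbb E_j\,a_{j,+}a_{j,-}$.

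Predict the answer with the larger probability. The descendants of $p$ on which this prediction is wrong have $\nu$-mass at most
$$\frac{\pi(p)}{\alpha}\,\mathbb E_j\min(a_{j,+},a_{j,-})\le\frac{\pi(p)\sqrt{D_p}}{\alpha}.$$
These particles occupy free vertices, so their values $\pi(p)$ sum to at most $K$. By Cauchy–Schwarz and (4.2), the $\nu$-mass of errors, averaged over the $L$ intervals, is at most $\sqrt{K\alpha}/(L\alpha)=\sqrt\rho$.

Passing to $\mu$ adds at most $\epsilon$. Predicting arbitrarily inside tested intervals adds at most $3\eta$. Under $\mu$ the schedule is independent of the path, so $\hat x_j$ is a best predictor of the answer from the vertex, $j$ and the schedule. This proves (4.4).

*Step 2: disagreement in rank $d$.* The interval $[m]$ is unmarked with $\mu$-probability $1-\eta$. In that case the rounds and the last level are played normally at free vertices, and $\hat x$ is fixed before they start. By (4.3), the $\nu$-mass on which $[m]$ is unmarked and some challenge is exceptional for $\hat x$ is at most $KN^{-3}/\alpha\le L^2N^{-3}=o(1)$.

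Suppose no challenge is exceptional. The last question consists of $\sqrt L$ independent columns. By Lemma 1(ii) and Hoeffding's inequality, the average of $\mathrm{dist}(\hat x|_q,\mathrm{Acc}(\tau,q))$ over them is below $\gamma/2$ with probability at most $\exp(-\gamma^2\sqrt L/2)$. This accounts for $\nu$-mass at most $L^2\exp(-\gamma^2\sqrt L/2)=o(1)$. In all remaining cases $A_{[m]}\le1-\gamma$. For small $\eta$ and $\epsilon$,
$$\mathbb E_\mu A_{[m]}\le1-\gamma\bigl(1-\eta-\epsilon-o(1)\bigr)\le1-\gamma/2.\tag{4.5}$$

*Step 3: the tests detect the difference under $\mu$.* For $J$ of rank $i\ge1$, write
$$\theta_J=1/n_i,\qquad\eta_J=\eta_i,\qquad\Delta_J=\tfrac14\sum_{I\text{ quarter of }J}A_I-A_J .$$
For tested $J$ let $\sigma_J=\frac1b\sum_sz_s\hat x_{j_s}$, and put
$$Z=\sum_{J\text{ tested}}\frac{2\theta_J}{\eta_J}\,\sigma_J .$$
Condition on the bottom vertex. By Lemma 2(iii), averaged over the choice of quarter and half, $\sigma_J$ has mean $\Delta_J/2$ when $J$ is tested.

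Call an interval of positive rank *exposed* if no larger interval containing it is marked. Put $Z_0=\sum_{J\text{ exposed}}\theta_J\Delta_J$. Then
$$Z-Z_0=\sum_J\theta_J\,\mathbf 1[J\text{ exposed}]\Bigl(\frac{2\sigma_J}{\eta_J}\mathbf 1[J\text{ marked}]-\Delta_J\Bigr).$$
Each term has mean zero, and the terms are orthogonal. Indeed, if two disjoint intervals are exposed, their brackets are independent. If $J'\subsetneq J$ is exposed, the bracket of $J$ is the constant $-\Delta_J$. It follows that $\mathbb E_\mu Z=\mathbb E_\mu Z_0$ and
$$\mathbb E_\mu(Z-Z_0)^2\le\sum_{i=1}^d\frac4{n_i\eta_i}\le\frac4\eta\sum_{i\le d}2^{i-d}\le\frac8\eta .$$

The sum $Z_0$ telescopes to $\sum_I(|I|/m)A_I-A_{[m]}$. Here $I$ runs over a partition of $[m]$, formed by the quarters of tested intervals and the rank 0 intervals outside them. So $|Z_0|\le2$. Moreover, $Z_0$ differs from $\bar A-A_{[m]}$ by at most twice the fraction of $[m]$ lying in tested intervals, and this fraction has mean at most $3\eta$. With (4.4) and (4.5) we obtain
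$$\mathbb E_\mu Z\ge\gamma/2-12\eta-2\epsilon-2\sqrt\rho,\qquad(\mathbb E_\mu Z^2)^{1/2}\le2+\sqrt{8/\eta}.\tag{4.6}$$

*Step 4: the tests detect almost nothing under $\nu$.* Let $\mathcal P_i$ be the set of particles that begin the test of an interval of rank $i$. For $p\in\mathcal P_i$, the relevant part of $\hat x$ is already fixed. The statistic $\sigma$ of the test is thus a function of the draw of $p$, and is an average of $2^{i-1}$ independent uniform signs. Hence $\mathbb E\sigma=0$ and $\mathbb E\sigma^{12}=O(2^{-6i})$.

Given any schedule, the expected number of successful particles at one depth is at most $\alpha$. An interval of rank $i$ is tested with probability at most $\eta_i$, and tests begin at free vertices. Therefore
$$\sum_{p\in\mathcal P_i}\pi(p)a_p\le\eta_in_i\alpha,\qquad\sum_{p\in\mathcal P_i}\pi(p)\le\eta_iK .$$
We have $\mathbb E[Y_p\sigma]=\mathbb E[(Y_p-a_p)\sigma]$ and $\mathbb E|Y_p-a_p|\le2a_p$. Write
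$$|Y_p-a_p|\,|\sigma|=|Y_p-a_p|^{5/6}\bigl(|Y_p-a_p|^2\bigr)^{1/12}\bigl(\sigma^{12}\bigr)^{1/12}.$$
Hölder's inequality, applied over $p$ and its draw together, and (4.2) give
$$\sum_{p\in\mathcal P_i}\pi(p)\bigl|\mathbb E[Y_p\sigma]\bigr|=O\Bigl((\eta_in_i\alpha)^{5/6}\,\alpha^{1/12}\,(\eta_iK2^{-6i})^{1/12}\Bigr).$$
By (4.3), rank $i$ contributes at most $2/(\eta_in_i\alpha)$ times this to $\int Z\,d\nu$. Since $n_i=L/4^i$ and $\eta_i\ge\eta2^{-i}$, the contribution is at most
$$O\Bigl(\Bigl(\frac{K2^{-6i}}{\eta_in_i^2\alpha}\Bigr)^{1/12}\Bigr)=O\bigl((\rho2^{-i}/\eta)^{1/12}\bigr).$$
Sum over $i$, and bound the integral against $\mu-\nu$ by Cauchy–Schwarz. This gives
$$\mathbb E_\mu Z\le O\bigl((\rho/\eta)^{1/12}\bigr)+\sqrt\epsilon\,\bigl(2+\sqrt{8/\eta}\bigr).$$
Choose $\eta\le\gamma/48$, then $\epsilon$ small enough, and then $C$ large enough. The last inequality contradicts (4.6). □

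One gadget loses only a constant factor, so we stack several. From now on $w$ is a power of four with $4\le w\le N^{1/10}$. As before $L=m/w=4^d$, and we put $S=(N/w)\log w$.

Choose a constant integer $\kappa$ with $(1-\epsilon)^\kappa\le1/16$, and let $w^*$ be the largest power of four not exceeding $m^{1/5}$. The tree $\mathcal T$ has layers $s=0,\dots,\kappa d-1$. Layer $s$ consists of copies of $G_{w_s}$, where
$$w_s=\min\bigl(w4^{\lfloor s/\kappa\rfloor},\,w^*\bigr).$$
Layer 0 is a single copy. Each bottom vertex $v$ of a layer other than the last is the root of a copy in the next layer, whose weights are multiplied by $\omega(v)$. Every particle arriving at $v$ starts an independent run there, with a new schedule.

Write $L_s=m/w_s$. Then $\sum_sL_s=O(L)$ and $\sum_sL_s\log w_s=O(S)$. By (4.1), $\mathcal T$ has $2^{O(S)}$ vertices.

**Lemma 4** *Let $g$ be the random set of bottom vertices of $\mathcal T$ reached by particles. If $\Phi$ is satisfiable, some subtree of weight $O(L)$ always meets $g$. Otherwise every subtree $R$ meets $g$ with probability $O(\omega(R)/L^2)$.*

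*Proof* The first statement follows by using Lemma 2(i) in each layer.

For the second, let $a_v$ be the probability that a run started at $v$ reaches a bottom vertex of $\mathcal T$ in $R$. Let $\alpha_s$ be the sum of $\omega(v)a_v$ over the roots of layer $s$ in $R$. Let $\alpha_{\kappa d}\le\omega(R)$ be the same sum at the bottom, and let $K_s$ be the weight of $R$ in layer $s$. Lemma 3 gives
$$\alpha_s\le(1-\epsilon)\alpha_{s+1}+CK_s/L_s^2 .$$
We have $(1-\epsilon)^s/L_s^2\le L^{-2}$, $(1-\epsilon)^{\kappa d}\le L^{-2}$ and $\sum_sK_s\le2\omega(R)$. Hence $\alpha_0\le(2C+1)\omega(R)/L^2$. □

### 4.4 Removing the randomness

The process can use exponentially many random bits. We show that, up to small errors, three-wise independence among siblings suffices. It costs a factor of four, and this factor is paid only once.

Consider any branching process that starts with one particle. In generation $i$, each particle independently draws $s_i\ge1$ fair bits. These bits and its history determine at most $2^{s_i}$ children. Put $\Lambda=\sum_is_i$, and suppose the children can be computed in time $2^{O(\Lambda)}$. An *outcome* is a set of final particles that can occur in a run.

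**Lemma 5** *One can list $2^{O(\Lambda)}$ outcomes, deterministically and in time $2^{O(\Lambda)}$, with the following property. For every set $X$ of possible final particles, the fraction of listed outcomes meeting $X$ is at most 30 times the probability that the process meets $X$.*

*Proof* We may assume that $\Lambda$ is large. Put $B=(\log\Lambda)/10$ and divide the generations into *stages*. A generation with $s_i>B$ is a stage by itself. Each maximal run of other generations is cut into stages whose sums of $s_i$ lie in $[B,2B]$, except that the last sum may be smaller. There are $O(\Lambda/\log\Lambda)$ stages. In a stage with sum $s$, a particle $p$ has at most $4^s$ possible descendants at the end of the stage. Each is created with probability $2^{-s}$.

*One stage.* For each such $p$ we find a list of outcomes of the stage, of a common length $2^{O(s+\log\Lambda)}$ that is a power of two. The list must meet every set of possible descendants with frequency at most $1+1/\Lambda$ times the true probability.

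For a single generation, list all draws. Otherwise $4^s\le\Lambda^{2/5}$, so all runs of the stage and all sets of descendants can be enumerated in time $2^{O(\Lambda)}$. By Hoeffding's inequality, a sample of $\mathrm{poly}(\Lambda)$ runs approximates all the probabilities within $2^{-s}/\Lambda$. The method of conditional expectations, applied to the exponential moment bound, finds such a sample. Every nonempty set is met with probability at least $2^{-s}$, so this sample suffices.

*Seeds.* Proceed from the last stage to the first, assigning to each particle a map from seeds to outcomes below it. Final particles have empty seeds. Suppose the particles at the end of the current stage have seeds in $\mathbb F_2^u$. Take a $\lambda$-biased multiset $H\subseteq\mathbb F_2^u$ from (F2), with $\lambda=2^{-3s}/\Lambda$. A seed for $p$ consists of:

- an index of a stage outcome $\mathcal O$ in its list;
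- a vector $x\in\mathbb F_2^u$;
- a random polynomial of degree at most two over a binary field, used to produce three-wise independent uniform elements $h_c\in H$ for the possible descendants $c$.

Each $c\in\mathcal O$ continues with seed $x+h_c$. A stage lengthens the seed by $O(s+\log\Lambda+\log(u+1))$ bits, so the final length is $O(\Lambda)$. We list the outcomes of all seeds of the initial particle.

*Analysis.* Fix $X$. Let $a_c$ be the true probability of meeting $X$ from $c$, and let $a'_c$ be the fraction of seeds of $c$ that do so. Fix $\mathcal O$, and let $T_1,T_2,T_3$ be the first three elementary symmetric polynomials in $(a'_c)_{c\in\mathcal O}$.

Given $x$, particle $c$ meets $X$ with probability $a'_c+e_c(x)$. Here $\mathbb Ee_c=0$ and $|e_c|\le1$, and Parseval's identity gives $\mathbb Ee_c^2\le\lambda^2a'_c$. Given $x$, these events are three-wise independent. Apply the third Bonferroni inequality, expand, and average over $x$. Terms with exactly one factor $e_c$ vanish. At most $4^{3s}$ terms have more, and each is at most $\lambda^2T_1$ in absolute value by Cauchy–Schwarz. So the probability $P$ that some $c\in\mathcal O$ meets $X$ satisfies
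$$P\le T_1-T_2+T_3+T_1/\Lambda^2 .$$

Put $F(y)=1-\prod_{c\in\mathcal O}(1-y_c)$. We claim that
$$P\le4(1+1/\Lambda)\,F(a'/4).\tag{4.7}$$
If $T_1>2$, then $4F(a'/4)\ge4(1-\exp(-1/2))>1$. If $T_1\le2$, then $T_3\le T_1T_2/3\le2T_2/3$ and $T_2\le T_1$. In this case
$$4F(a'/4)\ge T_1-T_2/4\ge\max\{T_1-T_2+T_3,\ 3T_1/4\},$$
and (4.7) follows again.

Suppose inductively that $a'_c\le4\zeta a_c$ for all $c$, with $\zeta\ge1$. This holds with $\zeta=1$ for final particles. The function $F$ is monotone, and $F(y/\zeta)\ge F(y)/\zeta$ on the unit cube. Hence $F(a'/4)\le\zeta F(a)$.

Now $F(a)$ is the probability that $\mathcal O$ meets a random set containing each possible descendant $c$ independently with probability $a_c$. Its average over the list of $p$ is therefore at most $(1+1/\Lambda)a_p$. By (4.7), $a'_p\le4\zeta(1+1/\Lambda)^2a_p$. There are at most $\Lambda$ stages, so the final factor is at most $4\exp(2)<30$. □

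We apply the lemma to $\mathcal T$, treating the draw of each schedule as a generation with one child. All uniform choices are from sets whose sizes are powers of two. A schedule needs $O(i)$ bits per interval of rank $i$. At each level, the number of random bits and the logarithm of the number of children are within a constant factor of that level's term in (4.1). Thus $\Lambda=O(S)$.

In time $2^{O(S)}$ we obtain a list $\mathcal G$ of vertex sets of $\mathcal T$ with the following properties, for an absolute constant $C_1\ge1$.

- If $\Phi$ is satisfiable, some subtree of weight at most $C_1L$ meets every member of $\mathcal G$.
- Otherwise every subtree $R$ meets at most a $C_1\omega(R)/L^2$ fraction of $\mathcal G$.

### 4.5 The reduction and its consequences

Apply (F4) to $\Phi$ with soundness $N^{-7}$. The circuit has size $2^{O(N^{1/3})}$, so this takes time $2^{O(S)}$. Let $\mathcal E$ be the edge set of the Label Cover instance, and discard isolated vertices.

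Create a root $r$. For each Label Cover vertex $y$ and each of its labels $a$, join a copy $\mathcal T_{y,a}$ of $\mathcal T$ to $r$. In this copy, the edge above a vertex $v$ has weight $\deg(y)\,\omega(v)$. Give $r$ one more child $r'$, by an edge of weight $\lceil|\mathcal E|L^2S\rceil$. This child serves only to keep the instance feasible.

Let $e=(u,v)\in\mathcal E$, and consider a vector that assigns a pair $(\xi_b,g_b)\in\{0,1\}\times\mathcal G$ to each label $b$ of $v$. It defines a group, which contains $r'$ and the following vertices for each $b$:

- the set $g_b$ in $\mathcal T_{v,b}$, if $\xi_b=0$;
- the set $g_b$ in every $\mathcal T_{u,a}$ with $f_e(a)=b$, if $\xi_b=1$.

For each $e$ we use only the vectors supplied by (F3) for density $\exp(-S)$. This gives $k'=2^{O(S)}$ groups.

**Lemma 6** *If $\Phi$ is satisfiable, a subtree of weight at most $2C_1|\mathcal E|L$ meets all groups. Otherwise every subtree meeting all groups has weight greater than $|\mathcal E|L^2S/(2C_1)$.*

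*Proof* In the satisfiable case, take a labeling that satisfies all edges. In the copy of each chosen label, take the subtree meeting all of $\mathcal G$. A group for $e=(u,v)$ is met through the label $b$ chosen at $v$, whatever $\xi_b$ is.

Let $\Phi$ be unsatisfiable, and let $R$ have weight at most $|\mathcal E|L^2S/(2C_1)$. Then $r'\notin R$. Let $W_y$ be the total $\omega$-weight of $R$ in the copies belonging to $y$. The weight of $R$ equals $\sum_{(u,v)\in\mathcal E}(W_u+W_v)$. So at least half of the edges are *light*, meaning that $W_u+W_v\le L^2S/C_1=O(N^3)$.

The subtree $R$ enters at most $W_y$ copies belonging to $y$, since their roots have $\omega=1$. Label each $y$ by a uniformly chosen entered copy, or arbitrarily if there is none. If every light edge had a satisfying pair of entered labels, this would satisfy an $\Omega(N^{-6})$ fraction of the edges in expectation. That contradicts (F4), so some light edge $e=(u,v)$ has no such pair.

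For a label $b$ of $v$, let $K_b$ be the total $\omega$-weight of $R$ in $\mathcal T_{v,b}$ and in the copies $\mathcal T_{u,a}$ with $f_e(a)=b$. At least one value of $\xi_b$ selects only copies that $R$ does not enter. The fraction of pairs $(\xi_b,g_b)$ whose vertices all avoid $R$ is therefore at least
$$1-\tfrac12\min(1,\,C_1K_b/L^2)\ge\exp(-C_1K_b/L^2).$$
Since $\sum_bK_b=W_u+W_v$, these pairs form a product set of density at least $\exp(-S)$. By (F3) it contains one of our vectors, and $R$ misses the corresponding group. □

**Theorem 1** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\Phi$ be a shallow circuit with a sufficiently large number $N$ of inputs. Let $w$ be a power of four with $4\le w\le N^{1/10}$, and put $S=(N/w)\log w$. In deterministic time $2^{C_0S}$ one can construct a number $B$ and a unit weight instance of ACSP-t with $n\le2^{C_0S}$ such that*

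- *$OPT\le B$ if $\Phi$ is satisfiable;*
- *$OPT>c_0\,(S^2/\log w)\,B$ otherwise.*

*Proof* Start from the tree of Lemma 6. Every $\omega(v)$ is a power of $1/2$ and is at least $2^{-O(S)}$. Multiply all edge weights by $k'/\min_v\omega(v)$, and subdivide the edges into unit edges. Give all vertices so far the color of the root. Give each group a new color, and attach to each of its members a new leaf of that color by a unit edge. The size and the construction time are $2^{O(S)}$.

A subtree containing all colors meets all groups. Conversely, a subtree meeting all groups has scaled weight at least $k'$, so adding one leaf per group at most doubles its weight. By Proposition 1 and Lemma 6, the gap is at least $LS/(16C_1^2)=\Omega(S^2/\log w)$. □

**Theorem 2** *The following hold for deterministic algorithms for ACSP-t, even on unit weight instances.*

*(a) Under Hypothesis 1 there is a $c>0$ such that, for every constant $t\ge2$, no algorithm running in time $O(n^t)$ has ratio $c\log^2n/\log t$. In particular, no polynomial time algorithm has ratio $o(\log^2n)$.*

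*(b) Under Hypothesis 2 there is a $c>0$ such that, for every fixed $0<\delta\le1/30$, no algorithm running in time $n^{O((\log n)^\delta)}$ has ratio $c\log^2n/(\delta\log\log n)$. In particular, no polynomial time algorithm has ratio $O(\log^2n/\log\log n)$.*

*Proof* (a) Take the least power of four $w\ge4$ with $C_0t\log w/w\le s_0$. Then $\log w\le C_2\log t$, where $C_2$ depends only on $C_0$ and $s_0$. On the instance of Theorem 1, the supposed algorithm has ratio at most $cC_0^2C_2S^2/\log w$. This is below the gap if $c<c_0/(C_0^2C_2)$. We would then decide satisfiability of $\Phi$ in time $O(2^{C_0tS})=O(2^{s_0N})$, contrary to Hypothesis 1.

(b) A 3-CNF formula with $s$ clauses is a shallow circuit on $N=3s$ inputs when $s$ is large. Let $w$ be the largest power of four not exceeding $N^{3\delta}$. Then $N^{9/10}\le S=O(N^{1-3\delta}\log N)$, so $\delta\log(C_0S)\ge0.3\log w$. The supposed ratio increases with $n$ for large $n$. It is therefore at most $cC_0^2S^2/(0.3\log w)$, which is below the gap for a small absolute $c$. The total time is $2^{O(S^{1+\delta})}\le2^{O(N^{1-\delta})}$, contrary to Hypothesis 2. The last assertion follows because $\delta$ can be arbitrarily small. □

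## 5 Linear programming formulation and a matching algorithm

This section shows that Theorem 2 is tight up to constant factors. The method is the rounding of Garg et al. (2000), applied to a tree of choices as in Chalermsook et al. (2017) and Grandoni et al. (2019). Hajiaghayi and Yun (2026) derandomize such a rounding by a quadratic estimator, and we do the same.

### 5.1 LP model

Assume $n\ge3$ and $k\ge2$, and let $2\le t\le n$. The edges of a tree have a binary hierarchy of height $O(\log n)$, computable in polynomial time, that runs from single edges to the whole tree. Its members, called *clusters*, are connected, and each shares at most two vertices with the edges outside it (Alstrup et al. 2005). Call these vertices its *portals*. For a single edge, count both ends as portals. Keep only every $\lfloor\log t\rfloor$-th level and the single edges. Each cluster then has at most $t$ parts, and the height is $O(\log n/\log t)$.

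We form a decision tree. A *choice node* is a cluster together with a 0/1 assignment to its portals, where 1 means selected. Its children are *option nodes*, one for each of the at most $4^t$ extensions of the assignment to the portals of all parts. The children of an option node are the parts with their assignments. The decision tree has $n^{O(t)}$ nodes and $A=O(\log n/\log t)$ layers.

A leaf is an edge with both ends assigned. It is *forbidden* if it leaves $r$ unselected, or selects the lower end but not the upper end. If it selects the lower end, it costs the weight of the edge and *supplies* the color of that end. Other leaves cost nothing.

Let $U$ be a nonempty set of colors not containing that of $r$. We use nonnegative variables $x_u$ and $f_{c,u}$, for nodes $u$ and colors $c\in U$:
$$\text{minimize}\quad\sum_{u\text{ leaf}}\mathrm{cost}(u)\,x_u\tag{5.1}$$
subject to
$$x_{\rm root}=f_{c,\rm root}=1,\qquad f_{c,u}\le x_u,\tag{5.2}$$
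$$\sum_{v\text{ child of }u}x_v=x_u\quad\text{for each inner choice node }u,\tag{5.3}$$
$$x_v=x_u\quad\text{for each child }v\text{ of an option node }u,\tag{5.4}$$
$$\sum_{v\text{ child of }u}f_{c,v}=f_{c,u}\quad\text{for each inner node }u.\tag{5.5}$$
In addition, $x_u=0$ at forbidden leaves, and $f_{c,u}=0$ at leaves that do not supply $c$. An optimal subtree gives an integral solution, so the optimum $z$ satisfies $0<z\le OPT$.

### 5.2 LP-relaxation based algorithm

**Theorem 3** *For every integer $2\le t\le n$, ACSP-t has a deterministic $O(\log n\log k/\log t)$ approximation. Its running time is $n^{O(t)}$ times a polynomial in the bit length of the weights.*

*Proof* Descend from the root of the decision tree. At a choice node $u$, take one child $v$ with probability $x_v/x_u$. At an option node, take all children. Every node $u$ is taken with probability $x_u$. Edges sharing a vertex agree on it, because it is a portal from the point where they separate. So the leaves taken describe a subtree, and its weight $W$ has mean $z$.

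For $c\in U$, let $X_c$ be the sum of $f_{c,u}/x_u$ over the leaves taken. Then $\mathbb EX_c=1$. Two distinct leaves $v,v'$ can both be taken only if their lowest common ancestor $u$ is an option node. In that case the probability is $x_vx_{v'}/x_u$. Hence
$$\mathbb EX_c^2\le\sum_{u:\,x_u>0}f_{c,u}^2/x_u\le\sum_uf_{c,u}\le A .$$
The quantity $2X_c/A-X_c^2/A^2$ is at most $\mathbf 1[X_c>0]$ and has mean at least $1/A$. Therefore
$$\sum_{c\in U}\Bigl(\frac{2X_c}A-\frac{X_c^2}{A^2}\Bigr)-\frac{|U|\,W}{2Az}$$
has positive mean. Each of its terms involves at most two leaves. The method of conditional expectations thus finds an outcome on which it is positive, in time polynomial in the size of the decision tree.

The resulting subtree contains $j\ge1$ colors of $U$ and has weight at most $2A\cdot OPT\cdot j/|U|$. Remove these colors from $U$ and repeat. The union of the subtrees has weight at most $2A(1+\ln k)\,OPT$, and Proposition 1 completes the proof. □

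Since $k\le n$, Theorems 2(a) and 3 show that under Hypothesis 1 the best ratio in deterministic time $O(n^t)$ is $\Theta(\log^2n/\log t)$, for every sufficiently large constant $t$. Taking $t=\lceil(\log n)^\delta\rceil$ in Theorem 3 matches Theorem 2(b).

## 6 Conclusion

If satisfiability of shallow circuits needs exponential time, the polynomial time approximation threshold of *ACSP-t* has order $\log^2n$, and allowing time $n^t$ improves the ratio by a factor $\Theta(\log t)$. Under the Satisfiability Hypothesis, the ratio $O(\log^2n/\log\log n)$ available in quasi-polynomial time is out of reach in polynomial time. The reduction is deterministic and uses unit weights. By Proposition 1, the same lower bounds hold for Group Steiner Tree on trees with disjoint groups.

Two questions remain open. One is whether FPT $\ne$ W[1] suffices to exclude ratio $o(\log^2n)$. The other is the exact trade-off in terms of $k$ when $k$ is much smaller than $n$.
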